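# How Many Moments Identify a Discrete Random Factor in Cross Section Data?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=h+V+U$, where $h$ is a constant, $V$ is a mean zero factor with $K+1$ unknown support points, and only $Y$ is observed. Assume that the first $S$ moments of $U$ do not depend on $V$, and that the odd ones among them are zero. We show, for every $K$, that $S=4K+3$ identifies $h$ and the distribution of $V$ outside an algebraic set of parameter values of measure zero. When $K\ge2$ no smaller $S$ has this property: identification then fails on an open set, even if the true error is normal. When $K=1$, five moments identify every asymmetric $V$. The identifying restrictions form a GMM system with no nuisance parameters, which gives a root $n$ estimator under standard regularity conditions.

JEL Codes: C14, C21, C38

Keywords: Unobserved types, Finite mixtures, Odd cumulants, Generic identification, Deconvolution, GMM

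## 1 Introduction

This paper determines how many restrictions on the moments of an error term are needed to recover an unobserved discrete factor from a single cross section. The factor may take any finite number of values. The error distribution is not parameterized, and it need not be symmetric.

Write $Y=h+V+U$, where $V$ takes the values $b_0,\dots,b_K$ with probabilities $p_0,\dots,p_K$. Suppose that, up to order $S$, the moments of $U$ are those of a symmetric error independent of $V$. Dong and Lewbel (2009) prove that $S=9$ identifies the model when $V$ is binary and asymmetric. For general $K$ they observe that equations are as numerous as unknowns once $S\ge 4K+1$. They caution that a much larger $S$ might be needed, because the equations have many roots, and they leave identification with more than two types as an open problem.

We show that the generic answer is $S=4K+3$, which is one equation more than the count requires. For every $K$, and for all parameter values off the zero set of a nonzero polynomial, this equation eliminates every false root, real or complex. We also show that the equation is needed whenever there are three or more types. With $S\le4K+2$, an open set of parameter values is observationally equivalent to other legitimate models. The binary case is the only exception, and there $S=5$ is enough. Some exceptional set is unavoidable, since a symmetric $V$ can always be absorbed into $U$. We do not give a formula for that set.

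It is tempting to think that one surplus equation must rule out false roots. That reasoning would be valid if the surplus equation were chosen at random, but here the model dictates it. The equations also have large families of degenerate solutions, because all odd cumulants of a centered symmetric distribution vanish.

Our proof examines populations in which all types but one are rare. It shows that a false root would have to follow the true one into this limit, where the two can be told apart. The hard step is to show that a false root cannot escape to infinity. An escape would produce a polynomial with too many multiple roots, and we exclude that polynomial by reducing it modulo a prime close to $4K+3$.

The closest earlier results on three or more types assume that $U$ is exactly symmetric and independent of $V$. In that model Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007) study two and three types. The latter authors conjecture that almost every $V$ is identified for any number of types, and Theorem 1 below implies this. Butucea and Vandekerkhove (2014) estimate the two type model by Fourier methods. Delaigle and Hall (2016) use the phase of the characteristic function, whose Taylor coefficients are the odd cumulants up to sign and scale, for deconvolution with an unknown symmetric error.

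Results under exact symmetry convert directly into results with finitely many moments only at a quadratic cost. The difference of two $(K+1)$-point variables has at most $(K+1)^2$ support points, so it is symmetric once its odd moments vanish through order $2(K+1)^2-1$. We know of no earlier bound for this model that is linear in $K$.

Similar questions have been studied for normal mixtures. For $k$ normal components, Améndola, Ranestad and Sturmfels (2018) show that $3k-1$ moments generically leave finitely many solutions, and Lindberg, Améndola and Rodriguez (2021) obtain generic uniqueness from $3k+2$. Agostini, Améndola and Ranestad (2021) use cumulants to study the equal variance case. Those results rely on normality.

We borrow two ideas. Comparing tangent hyperplanes at two solutions comes from the study of secant varieties (Chiantini and Ciliberto 2002). Excluding polynomials with prescribed common roots by reduction modulo a prime comes from work on the Casas-Alvero conjecture (Graf von Bothmer et al. 2007; Draisma and de Jong 2011).

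Section 2 states the identification theorem and Section 3 shows that it is sharp. Section 4 gives the estimator, and Section 5 adds covariates. The proofs are in the Appendix.

## 2 Identification

Fix integers $K\ge1$ and $S\ge1$.

ASSUMPTION A1: $Y=h+V+U$, where $h$ is a constant and $V$ has mean zero and at most $K+1$ support points. Also $E|U|^S<\infty$, $E(U^d\mid V)=E(U^d)$ for all positive integers $d\le S$, and $E(U^d)=0$ for all odd $d\le S$.

Let $c_j=h+b_j$. When there are exactly $K+1$ types, $h$ and the distribution of $V$ are described by

$$\theta=(c_0,\dots,c_K,p_1,\dots,p_K).$$

This vector ranges over the open set $\Theta_K\subset\mathbb R^{2K+1}$ on which $c_0<\dots<c_K$ and all $K+1$ probabilities are positive. We call $\theta$ *identified* if every model that satisfies Assumption A1 and produces the same distribution of $Y$ has the same $h$ and the same distribution of $V$.

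Let $\kappa_d(\theta)$ be the $d$th cumulant of $h+V$, which is a polynomial in $\theta$. Under Assumption A1 the moments of $Y$ through order $S$ are the same as if $U$ and $V$ were independent. Since the odd cumulants of $U$ vanish through that order,

$$\kappa_d(Y)=\kappa_d(\theta)\qquad\text{for all odd } d\le S. \tag{1}$$

THEOREM 1: For each $K\ge1$ there is a nonzero polynomial $\Delta_K$ with the following property. Let Assumption A1 hold with $S=4K+3$, and let the true value $\theta\in\Theta_K$ satisfy $\Delta_K(\theta)\ne0$. Then $\theta$ is the only solution of equations (1), up to relabeling of types, even if complex support points and probabilities are allowed. Hence $\theta$ and the first $S$ moments of $U$ are identified from the first $S$ moments of $Y$. In addition, the Jacobian of $(\kappa_1,\kappa_3,\dots,\kappa_{4K+1})$ is nonsingular at $\theta$.

The set where $\Delta_K$ vanishes is closed, has measure zero, and does not depend on the distribution of $U$. No genericity is imposed on the competing models. They may also have fewer types, so under the conditions of the theorem $K+1$ is the smallest number of types that fits the moments.

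If full independence is maintained, the whole distribution of $U$ is recovered as well.

COROLLARY 1: Restrict attention to models in which $U$ is independent of $V$, and let $\theta\in\Theta_K$ with $\Delta_K(\theta)\neq0$. Then $\theta$ and the distribution of $U$ are identified under either of the following maintained assumptions:

(i) Assumption A1 holds with $S=4K+3$.

(ii) $V$ has at most $K+1$ support points and $U$ is symmetric about zero, with no moments required to exist.

## 3 Fewer Moments Do Not Suffice

The next theorem shows that identification fails below $4K+3$, even when the true error is very well behaved.

THEOREM 2: In parts (a) and (b), let the true error $U$ be independent of $V$, with a given symmetric, continuous, everywhere positive density and finite moments of all orders. Suppose that only Assumption A1 is maintained.

(a) If $K\ge1$ and $S\le4K$, then no $\theta\in\Theta_K$ with $\Delta_K(\theta)\ne0$ is identified.

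(b) If $K\ge2$ and $S\le4K+2$, then there is a nonempty open subset of $\Theta_K$ on which $\theta$ is not identified.

(c) If $K=1$ and $S=5$, then $\theta$ is identified whenever $V$ is asymmetric, for any $U$ satisfying Assumption A1.

The smallest $S$ that identifies almost every $\theta$ is therefore

$$S^*(1)=5,\qquad S^*(K)=4K+3\quad\text{for }K\ge2 .$$

Three types need eleven moments, four types need fifteen, and so on.

In the examples behind part (b), one model has a single dominant type and the other has two nearly equally common types. The two models therefore describe quite different populations. Maintaining full independence does not restore identification for all error distributions, as a remark after the proof shows.

## 4 Estimation

Equations (1) can be written as ordinary moment conditions that do not involve the even moments of $U$. Define

$$\psi_d(Y,\theta)=\sum_{j=0}^K p_j\,(Y-c_j)^d,\qquad d=1,3,\dots,4K+3, \tag{2}$$

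and stack these $2K+2$ functions into a vector $\psi$. The condition $E\psi(Y,\theta)=0$ says that subtracting an independent copy of $h+V$ from $Y$ leaves a variable with zero odd moments through order $4K+3$. It is a finite moment version of the symmetrization used by Hunter, Wang and Hettmansperger (2007).

THEOREM 3: Let the conditions of Theorem 1 hold at $\theta_0$. Assume that $Y_1,\dots,Y_n$ are independent draws of $Y$, that $E(Y^{2S})<\infty$, and that $Y$ has more than $S$ support points. Let $\hat\theta$ be the two step efficient GMM estimator based on (2), computed over a compact subset of $\Theta_K$ that has $\theta_0$ in its interior. Then $J=E\,\partial\psi(Y,\theta_0)/\partial\theta^\top$ has full column rank, $\Omega=E\,\psi(Y,\theta_0)\psi(Y,\theta_0)^\top$ is nonsingular, and

$$\sqrt n(\hat\theta-\theta_0)\to^d N\big(0,(J^\top\Omega^{-1}J)^{-1}\big).$$

Hansen's test statistic for overidentification converges in distribution to $\chi^2_1$.

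The equation that secures global identification thus also provides a specification test. These limits are pointwise in $\theta_0$, and we make no claim of uniformity near the exceptional set.

## 5 Extension: Nonparametric Regression with an Unobserved Discrete Regressor

Consider $Y=g(X,D^*)+U$, where $D^*\in\{0,\dots,K\}$ is not observed. Order the types so that $g(x,0)<\dots<g(x,K)$, and suppose that each $p_j(x)=\Pr(D^*=j\mid X=x)$ is positive. Let $\theta(x)\in\Theta_K$ collect these values and probabilities.

COROLLARY 2: For all positive integers $d\le4K+3$, assume that $E(U^d\mid X,D^*)=E(U^d\mid X)$ exists, and that it is zero when $d$ is odd. Then $\theta(x)$ is identified at almost every $x$ with $\Delta_K(\theta(x))\ne0$. In particular, suppose that $X$ has a density on a connected open set, that $\theta(\cdot)$ is real analytic on that set, and that $\Delta_K(\theta(x))\neq0$ at one of its points. Then $\theta(x)$ is identified for almost every $x$.

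The error may be heteroskedastic in $X$, and no covariate needs to be excluded from any part of the model.

## 6 Conclusions

A generic factor with $K+1$ values is identified from one cross section by restrictions on the first $4K+3$ moments of the error. For three or more types this number cannot be lowered.

Two questions remain open. One is to describe the exceptional set explicitly. The other is whether a number of moments linear in $K$ is as informative as exact symmetry at every parameter value, including the exceptional ones.

## Appendix A: Proofs

### A.1 Preliminaries

Throughout, $k=K+1$ and $N=4k-1=4K+3$. We use three outside facts.

- Chevalley's theorem: a polynomial image of a constructible set is constructible. Moreover, a Zariski dense constructible subset of $\mathbb C^n$ contains the complement of a hypersurface.
- For a prime $\ell$, the $\ell$-adic absolute value on $\mathbb Q$ extends to a non-archimedean absolute value on $\mathbb C$.
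- For every integer $n\ge118$ there is a prime in $(n,14n/13]$ (Rohrbach and Weis 1964).

**Series.** Series are formal power series in $t$ with complex coefficients. Limits and order symbols apply coefficient by coefficient. We write $F^{ev}$ and $F^{od}$ for the even and odd parts of $F$, and $F\equiv\tilde F$ if two series agree through $t^N$. Any series with $M(0)=1$ satisfies

$$M^{od}=\tanh\big((\log M)^{od}\big)\,M^{ev}. \tag{A1}$$

A monic polynomial $g$ *kills* $F$ if $g(d/dt)F=0$. The killing polynomial of least degree is the *minimal polynomial* of $F$, and its degree is the *order* of $F$. The derivatives of $F$ at zero then satisfy a linear recurrence, which gives the first two facts below.

(E1) If $F$ has order at most $n$ and its first $n$ coefficients vanish, then $F=0$.

(E2) Consider a sequence of series killed by monic polynomials of degree $n$ that converge to $g$. If the first $n$ coefficients converge, then the series converge, and $g$ kills the limit.

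(E3) If $g$ has degree $k$ and kills $F$, then $G(x)=(-1)^kg(x)g(-x)$ kills $F^{ev}$ and $F^{od}$.

The letter $G$ always denotes the polynomial built from $g$ in this way.

Let $\mathcal O$ be the $2k$-dimensional space of odd series truncated after $t^N$. With $\partial=d/dx$, pair a polynomial $Q$ of degree at most $N$ with a series $F$ by $\langle Q,F\rangle=(F(\partial)Q)(0)$. Then

$$\langle Q,Fe^{xt}\rangle=(F(\partial)Q)(x),\qquad \langle Q,tFe^{xt}\rangle=(F(\partial)Q)'(x).$$

The odd polynomials of degree at most $N$ annihilate even series and form the dual space of $\mathcal O$.

**The cumulant map.** Let $\mathcal A\cong\mathbb C^{2k-1}$ be the set of all complex $\theta=(c,p)$ with $\sum_j p_j=1$. Define

$$M_\theta=\sum_jp_je^{c_jt},\qquad g_\theta=\prod_j(x-c_j),\qquad \Phi(\theta)=(\log M_\theta)^{od}\in\mathcal O .$$

The map $\Phi$ is polynomial, and its coordinates are $\kappa_d(\theta)/d!$ for odd $d\le N$.

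Call $\theta$ *nondegenerate* if the $c_j$ are distinct and the $p_j$ are nonzero. For such $\theta$ and odd $Q$,

$$Q\text{ annihilates the range of }d\Phi_\theta\iff g_\theta^2\text{ divides }M_\theta(\partial)^{-1}Q. \tag{A2}$$

To see this, note that a tangent vector changes $\log M_\theta$ by $\dot M/M_\theta$, where $\dot M=\sum_j(\dot p_j+p_j\dot c_jt)e^{c_jt}$ and $\sum_j\dot p_j=0$. Adding a multiple of $M_\theta$ to $\dot M$ changes this ratio by a constant, which $Q$ annihilates. So $\dot M$ may be taken to be any combination of the $e^{c_jt}$ and $te^{c_jt}$, and (A2) follows from the pairing formulas.

**Rare types.** For $z=(a,w,\beta)\in\mathbb C\times\mathbb C^K\times\mathbb C^K$ and $\xi\in\{-1,1\}^K$, define $\theta_\xi(\varepsilon,z)\in\mathcal A$ by

$$c_0=\varepsilon a,\qquad c_i=\xi_i\beta_i,\qquad p_i=\varepsilon\xi_iw_i\qquad(i=1,\dots,K).$$

The subscript $+$ means that every $\xi_i=1$. For $\varepsilon\neq0$, the map $z\mapsto\theta_\xi(\varepsilon,z)$ is an affine bijection onto $\mathcal A$. Put

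$$H_z=at+\sum_iw_i\sinh\beta_it,\qquad B_\xi(z)=\sum_i\xi_iw_i\big[at+H_z(\cosh\beta_it-1)\big].$$

At $\theta_\xi(\varepsilon,z)$ we have

$$M^{od}=\varepsilon H_z-\varepsilon^2at\sum_i\xi_iw_i+O(\varepsilon^3),\qquad M^{ev}=1+\varepsilon\sum_i\xi_iw_i(\cosh\beta_it-1)+O(\varepsilon^2).$$

By (A1),

$$\varepsilon^{-1}\Phi(\theta_\xi(\varepsilon,z))\equiv H_z-\varepsilon B_\xi(z)+O(\varepsilon^2), \tag{A3}$$

and the left side is a polynomial in $(\varepsilon,z)$.

Call $z$ *regular* if the $w_i$ are nonzero and the $\beta_i^2$ are distinct and nonzero. At such a point the range of $dH_z$ is spanned by $t$, the $\sinh\beta_it$ and the $t\cosh\beta_it$. An odd $Q$ annihilates these exactly when $Q'(0)=Q(\beta_i)=Q'(\beta_i)=0$ for all $i$, that is, when $Q$ is a multiple of

$$Q_z(x)=x^3\prod_{i=1}^K(x^2-\beta_i^2)^2 .$$

This polynomial has degree exactly $N$. So $dH_z$ is injective, and it remains injective when the coefficient of $t^N$ is dropped. By (A3) and continuity, the following hold for regular $z$ and small $\varepsilon\ne0$.

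(R1) The Jacobian of $(\kappa_1,\kappa_3,\dots,\kappa_{N-2})$ is nonsingular at $\theta_+(\varepsilon,z)$.

(R2) The annihilator of the range of $d\Phi$ at that point is spanned by a monic odd polynomial $Q_{z,\varepsilon}$ of degree $N$, and $Q_{z,\varepsilon}\to Q_z$ as $\varepsilon\to0$.

### A.2 Two lemmas

The first lemma will keep false roots from escaping to infinity.

LEMMA 1: Let $k\ge2$, and let $g$ be monic of degree $k$. Let $s$ be an even series with $s(0)=1$ that is killed by $g$, and put $A=s(\partial)^{-1}x^N$. If $g^2$ divides $A$ and $G$ kills $t^3s$, then $s=1$.

PROOF: Suppose $s\ne1$. Let $g_0$ be the minimal polynomial of $s$ and $\sigma\le k$ its degree. The polynomial $A$ is odd and monic. Let $\Gamma$ be the monic greatest common divisor of $A$ and $A'$, and let $\gamma$ be its degree. Since $A$ has an odd number of distinct roots, $\gamma$ is even.

*Step 1: counting multiple roots.* We claim that

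$$\gamma-d\ge 2k/3+2\qquad\text{for every even } d<\sigma. \tag{A4}$$

For a root $x$ of $A$, let $\mu_x$, $n_x$ and $m_x$ be its multiplicities in $A$, $g$ and $g_0$. Put $D_x=\mu_x-1-m_x$, so that $\gamma-\sigma=\sum_xD_x$. We have $m_x\le n_x$ and $\mu_x=\mu_{-x}\ge2\max(n_x,n_{-x})$.

If $m_x=0$, then $D_x\ge n_x$. If $m_x\ge1$, then $x$ has multiplicity $m_x+3$ in the minimal polynomial of $t^3s$. Hence $\mu_x\ge n_x+n_{-x}\ge m_x+3$, and so $D_x\ge\max(2,n_x-1)$. In both cases $D_x\ge2n_x/3$. Summing gives $\gamma-\sigma\ge2k/3$, which proves (A4) when $\sigma$ is even.

If $\sigma$ is odd, then $m_0$ is odd, because $m_x=m_{-x}$. As $\mu_0$ is also odd, $D_0$ is odd and $\mu_0\ge2n_0+1$. Thus $D_0\ge\max(3,n_0)\ge2n_0/3+1$. So $\gamma-\sigma\ge2k/3+1$, and (A4) again holds.

*Step 2: choosing a prime.* Let $\ell$ be the largest prime not exceeding $N$, and let $r=N-\ell$, an even number. Then

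$$r<k/3+2 .$$

For $k\ge33$, the Rohrbach-Weis theorem with $n=\lfloor13N/14\rfloor$ gives $r<N/14$, which suffices. For $k\le6$ we have $r\le2$. For $7\le k\le32$ we have $r\le4$, except at $k=24,30,31$, where $r=6,6,10$.

It follows that $k-1+r<4k/3+1\le 11k/3-3<\ell$. It also follows from (A4) that $\gamma-d>2r-2$. Both sides are even, so

$$\gamma\ge d+2r\qquad\text{for every even } d \text{ with } 0\le d<\sigma. \tag{A5}$$

For the rest of this proof, $|\cdot|$ is an extension to $\mathbb C$ of the $\ell$-adic absolute value. A number is *integral* if its absolute value is at most one. A bar denotes reduction to the residue field, which has characteristic $\ell$.

Write $s=\sum v_jt^j/j!$ and $1/s=\sum\alpha_jt^j/j!$. By (E1), some $v_j$ with $1\le j\le N$ is nonzero. Replacing $s(t)$ by $s(ct)$, and multiplying the roots of $g$ and $A$ by $c$, preserves the hypotheses. We may therefore assume that

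$$\max_{1\le j\le N}|v_j|^{1/j}=1 .$$

The identities $\sum_i\binom jiv_i\alpha_{j-i}=0$ for $j\geq1$ show that $\alpha_0,\dots,\alpha_N$ are integral. Hence

$$A=\sum_{i=0}^N\binom Ni\alpha_{N-i}x^i$$

has integral coefficients. Its roots, and the coefficients of its monic divisors, are then integral too. Since $N=\ell+r<2\ell$,

$$\Big|\binom Ni\Big|=1\ \text{ for } 0\le i\le r,\qquad \Big|\binom Ni\Big|=|\ell|\ \text{ for } r<i<\ell. \tag{A6}$$

Write $A=x^\ell P+R$, where $P$ is even and monic of degree $r$, and $R$ is odd of degree less than $\ell$. The polynomial $\Gamma$ divides

$$W=A'P-AP'=\ell x^{\ell-1}P^2+R'P-RP' .$$

*Step 3: $R/\ell$ has integral coefficients.* Suppose instead that a largest coefficient $c$ of $R$ has $|c|>|\ell|$. By (A6), $R/c$ reduces to a nonzero odd polynomial $R_1$ of degree at most $r-1$. Then $W/c$ reduces to $R_1'\bar P-R_1\bar P'$. This polynomial is nonzero, because its leading coefficient is $\deg R_1-r$ times that of $R_1$. Its degree is at most $2r-2$. But it is divisible by $\bar\Gamma$, whose degree is at least $2r$ by (A5). This is a contradiction.

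*Step 4: $s$ reduces to a polynomial.* Step 3 and (A6) give $|\alpha_j|\le|\ell|=|j!|$ for $\ell\le j\le N$. So the coefficients of $1/s$ through $t^N$ are integral, and hence so are those of $s$. Therefore $\bar v_j=0$ for $\ell\le j\le N$.

Step 3 also gives $\bar A=x^\ell\bar P$. Since $g_0$ divides $A$, we can write $\bar g_0=x^{\sigma-\nu}g_1$, where $g_1(0)\ne0$ and $\nu=\deg g_1\le r$. On the index range $\sigma-\nu\le j\le N$, the sequence $\bar v_j$ satisfies the recurrence with characteristic polynomial $g_1$. This recurrence can be run backward, and the last $r+1$ terms of the sequence are zero. So $\bar v_j=0$ for $\sigma\le j\le N$.

By our normalization, $\bar s=\sum_{j<\sigma}\bar v_jt^j/j!$ is a nonconstant even polynomial. Let $d$ be its degree, so that $2\le d<\sigma$. For $j<\ell$, the coefficient of $t^j$ in $1/\bar s$ is $\bar\alpha_j/j!$.

*Step 5: the reciprocal has too long a gap.* Let $R_2$ be the reduction of $R/\ell$, and let $u$ be the order of vanishing of $\bar P$ at zero. The number $u$ is even. Since $\bar\Gamma$ divides $x^\ell\bar P$, it has at most $r-u$ nonzero roots, counted with multiplicity. Thus the reduction of $W/\ell$, which is

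$$x^{\ell-1}\bar P^2+R_2'\bar P-R_2\bar P',$$

vanishes at zero to order at least $\gamma-r+u$.

Suppose $R_2\ne0$, and let $\rho$ be its order of vanishing at zero. Then $\rho$ is odd and less than $\ell$, so $\rho-u$ is nonzero modulo $\ell$. The displayed polynomial therefore vanishes to order exactly $\rho+u-1$. By (A5), $\rho\ge\gamma-r+1\ge d+r+1$.

Whether or not $R_2$ is zero, its coefficient of $x^i$ thus vanishes for $r<i\le r+d$. Since $r+d<\ell$, (A6) gives $\bar\alpha_j=0$ for $\ell-d\le j<\ell$.

So $1/\bar s$ has $d$ consecutive zero coefficients. Its coefficients satisfy a recurrence of order $d$, which can be run backward because $\bar s$ has degree exactly $d$. The constant term of $1/\bar s$ is then zero, whereas it equals one. This contradiction proves the lemma. ∎

The second lemma will handle false roots that stay bounded.

LEMMA 2: There is a nonzero polynomial $\Delta^{(0)}(z)$ with the following property. Let $g$ be monic of degree $k$. Let $s$ be an even series with $s(0)=1$ that is killed by $g$, and let $F$ be an odd series killed by $G$. If $F\equiv H_zs$ and $\Delta^{(0)}(z)\ne0$, then $s=1$.

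PROOF: Let $g_0$ be the minimal polynomial of $s$, with degree $\sigma$. Since $s$ is even, $g_0(-x)=(-1)^\sigma g_0(x)$. Hence $G=g_0^2\,q(x^2)$ for a monic $q$ of degree $k-\sigma$. If $\sigma=1$, then $s=1$.

Fix $\sigma\in\{2,\dots,k\}$, and consider all quadruples $(g_0,q,s,F)$ of the following kind.

- $g_0$ is monic of degree $\sigma$ and has the parity of $\sigma$. This takes $\lfloor\sigma/2\rfloor$ coefficients.
- $q$ is monic of degree $k-\sigma$. This takes $k-\sigma$ coefficients.
- $s$ is even, has $s(0)=1$, and is killed by $g_0$. This takes $\lceil\sigma/2\rceil-1$ initial values.
- $F$ is odd and is killed by $g_0^2q(x^2)$. This takes $k$ initial values.

These quadruples form an affine space of dimension $2k-1$, and $F/s\in\mathcal O$ is a polynomial map on it. The Zariski closure $\mathcal H_\sigma$ of the image is thus irreducible, of dimension at most $2k-1$. It contains $\tanh t$, as we see by taking $g_0=x^{\sigma-2}(x^2-1)$, $s=\cosh t$ and $F=\sinh t$.

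Let $\mathcal H$ be the Zariski closure of the set of all $H_z$. It has dimension $2k-1$, because $dH_z$ is injective at regular $z$. For $H\in\mathcal O$, form the $k\times k$ matrix with entries $H^{(2i+2j+3)}(0)$, $0\le i,j\le K$. For $H=H_z$ this matrix is a sum of $K$ matrices of rank at most one, so its determinant vanishes on $\mathcal H$.

On the other hand, $\tanh t=\int_0^\infty\sin(xt)/\sinh(\pi x/2)\,dx$. For $H=\tanh t$ the entries are therefore

$$-(-1)^{i+j}\int_0^\infty\frac{x^{2i+2j+3}}{\sinh(\pi x/2)}\,dx,$$

and the matrix is negative definite. So $\tanh t\notin\mathcal H$.

If $\mathcal H$ were contained in $\mathcal H_\sigma$, the two would be equal, by dimension and irreducibility. They are not equal. Hence some polynomial vanishes on $\mathcal H_\sigma$ but not on $\mathcal H$. Let $\Delta^{(0)}(z)$ be the product, over $\sigma=2,\dots,k$, of these polynomials evaluated at $H_z$. ∎

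### A.3 Proofs of the results in the text

PROOF of Theorem 1: The main task is to prove the following claim.

*There is a nonzero polynomial $\Delta$ on $\mathcal A$ such that $\Delta(\theta)\ne0$ and $\Phi(\theta')=\Phi(\theta)$ imply that $\theta'$ is a relabeling of $\theta$.*

Suppose the claim is false.

*Step 1: a sequence of false roots.* By (R1), the Zariski closure of $\Phi(\mathcal A)$ is an irreducible hypersurface in $\mathcal O$. Let $\Lambda$ be its irreducible defining polynomial. The points of this hypersurface where $\nabla\Lambda=0$ lie in a proper subvariety. So do the images of degenerate parameters, since those parameters form a set of dimension $2k-2$.

Hence there is a nonzero polynomial $\Delta^{(1)}$ on $\mathcal A$ such that, when $\Delta^{(1)}(\theta)\ne0$, we have $\nabla\Lambda(\Phi(\theta))\ne0$ and every $\theta'$ with $\Phi(\theta')=\Phi(\theta)$ is nondegenerate. Differentiating $\Lambda\circ\Phi=0$ shows that this gradient annihilates the range of $d\Phi$ at both $\theta$ and $\theta'$.

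Call $\theta'$ a *false root* for $\theta$ if $\Phi(\theta')=\Phi(\theta)$ and $\theta'$ is not a relabeling of $\theta$. The set of $\theta$ that have a false root is constructible. By our supposition it is Zariski dense. It therefore contains the set $\{\Delta^{(2)}\ne0\}$ for some nonzero polynomial $\Delta^{(2)}$.

Fix a regular $z$ at which all of the following are nonzero:

$$a,\qquad \zeta=\tfrac16\sum_iw_i\beta_i^3,\qquad \Delta^{(0)}(z),\qquad (\Delta^{(1)}\Delta^{(2)})(\theta_+(1,z)),$$

$$\langle Q_z,B_+(z)-B_\xi(z)\rangle\quad\text{for every }\xi\ne+. \tag{A7}$$

This is possible because each is a nonzero polynomial in $z$. To check this for (A7), recall that $Q_z$ annihilates $t$ and $H_z$. So (A7) equals $2\sum_{j:\xi_j=-1}w_j\langle Q_z,H_z\cosh\beta_jt\rangle$. For each $j$ in this sum, the coefficient of $w_j^2$ is $Q_z(2\beta_j)$, which is a nonzero polynomial in $\beta$.

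Now $(\Delta^{(1)}\Delta^{(2)})(\theta_+(\varepsilon,z))$ is a nonzero polynomial in $\varepsilon$. Along some sequence $\varepsilon\to0$, therefore, $\theta_+(\varepsilon,z)$ has a nondegenerate false root $\theta'=(c',p')$. By (R2), the gradient of $\Lambda$ is a nonzero multiple of $Q_{z,\varepsilon}$. Writing $M=M_{\theta'}$, we obtain from (A2) and (A3) that

$$g_{\theta'}^2\ \text{ divides }\ M(\partial)^{-1}Q_{z,\varepsilon},\qquad (\log M)^{od}\equiv\varepsilon H_z+O(\varepsilon^2). \tag{A8}$$

From here on we pass to subsequences without comment.

*Step 2: the false roots stay bounded.* Let $\lambda$ be the largest of $1$, the numbers $|c_j'|$, and the numbers $|M^{(d)}(0)|^{1/d}$ for $1\le d<k$. Suppose that $\lambda\to\infty$.

The series $s_\varepsilon(t)=M(t/\lambda)$ is killed by $\lambda^{-k}g_{\theta'}(\lambda x)$. By (E2), we may assume that these converge to a series $s$ with $s(0)=1$ and a monic polynomial $g$ that kills it. After rescaling, one of the numbers defining $\lambda$ has modulus one. Hence

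$$(s,g)\ne(1,x^k). \tag{A9}$$

Rescaling the first part of (A8) shows that $[\lambda^{-k}g_{\theta'}(\lambda x)]^2$ divides $s_\varepsilon(\partial)^{-1}[\lambda^{-N}Q_{z,\varepsilon}(\lambda x)]$. The last bracket tends to $x^N$. In the limit, $g^2$ divides $A=s(\partial)^{-1}x^N$.

Next we remove the mean. Let $\kappa=\kappa_1(\theta')$, which is $O(\varepsilon)$, and put $\tilde s_\varepsilon=e^{-\kappa t/\lambda}s_\varepsilon$. This series also tends to $s$, and it is killed by monic polynomials of degree $k$ that tend to $g$. By the second part of (A8),

$$(\log\tilde s_\varepsilon)^{od}\equiv\varepsilon\lambda^{-3}\big(\zeta t^3+o(1)\big).$$

Then (A1) gives

$$\varepsilon^{-1}\lambda^3\,\tilde s_\varepsilon^{\,od}\equiv\big(\zeta t^3+o(1)\big)\,\tilde s_\varepsilon^{\,ev}.$$

By (E2) and (E3), the left side converges to a series $F$ that is killed by $G$. Since $\varepsilon\lambda^{-3}\to0$, the series $s$ is even, and $F\equiv\zeta t^3s$.

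Let $g_0$ be the minimal polynomial of $s$. Since $s$ is even, $g_0^2$ divides $G$. Also $g_0^4$ kills $t^3s$. So $F-\zeta t^3s$ is killed by $Gg_0^2$, which has degree at most $4k=N+1$. By (E1), $F=\zeta t^3s$ exactly, and hence $G$ kills $t^3s$.

Lemma 1 now gives $s=1$. Then $A=x^N$, and so $g=x^k$. This contradicts (A9). Thus $\lambda$ is bounded.

*Step 3: the limit of the false roots.* We may now assume that each $c_j'$ converges, that $g_{\theta'}\to g$, and that $M\to s$, where $g$ kills $s$. By (A1) and (A8),

$$M^{od}/\varepsilon\equiv(H_z+o(1))M^{ev}.$$

As in Step 2, $M^{od}/\varepsilon$ converges to an odd series $F$ killed by $G$, the series $s$ is even, and $F\equiv H_zs$. Lemma 2 gives $s=1$.

The minimal polynomial of $H_z$ is $x^2\prod_i(x^2-\beta_i^2)$, of degree $2k$. So $F-H_z$ has order at most $4k$, and $F=H_z$ by (E1). Comparing degrees, $G=x^2\prod_i(x^2-\beta_i^2)$. After relabeling, then, $c_0'\to0$ and $c_i'\to\xi_i\beta_i$ for some sign vector $\xi$.

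These limits are distinct and $M\to1$. Inverting a Vandermonde matrix shows that $p_0'\to1$.

Define $z'=(a',w',\beta')$ by $\theta'=\theta_\xi(\varepsilon,z')$, so that $\beta'\to\beta$. Then

$$M^{od}/\varepsilon=p_0'a'\,\frac{\sinh c_0't}{c_0'}+\sum_iw_i'\sinh\beta_i't,$$

where the ratio is read as $t$ if $c_0'=0$. The $k$ series on the right converge to $t$ and the $\sinh\beta_it$, which are linearly independent in $\mathcal O$. The left side converges to $H_z$. Hence $z'\to z$.

*Step 4: the second order term.* Apply (A3) to both sides of $\Phi(\theta')=\Phi(\theta_+(\varepsilon,z))$. This gives

$$H_{z'}-H_z\equiv\varepsilon\big(B_\xi(z')-B_+(z)\big)+O(\varepsilon^2). \tag{A10}$$

Since $dH_z$ is injective and $z'\to z$, we get $z'-z=O(\varepsilon)$. Since $Q_z$ annihilates the range of $dH_z$, we get $\langle Q_z,H_{z'}-H_z\rangle=O(\varepsilon^2)$. Pair (A10) with $Q_z$, divide by $\varepsilon$, and let $\varepsilon\to0$. The result is $\langle Q_z,B_\xi(z)-B_+(z)\rangle=0$. By (A7), $\xi=+$.

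Finally, the maps $\varepsilon^{-1}\Phi(\theta_+(\varepsilon,\cdot))$ converge to $z\mapsto H_z$, together with their derivatives, uniformly near $z$. So they are injective on a fixed neighborhood of $z$ for all small $\varepsilon$. Therefore $z'=z$, and $\theta'$ is not a false root after all. This contradiction proves the claim.

*Step 5: conclusion.* Multiply $\Delta$ by the Jacobian determinant in (R1), which is a nonzero polynomial. For real $\theta$, let $\Delta_K(\theta)$ be the squared modulus of the product.

Any competing model that satisfies Assumption A1 corresponds to a point $\theta'\in\mathcal A$, with some zero probabilities if it has fewer types. By (1), $\Phi(\theta')=\Phi(\theta)$, so the claim identifies $\theta$. The moment series of $U$ through order $S$ is that of $Y$ divided by $M_\theta$, so it is identified too. ∎

PROOF of Corollary 1: In case (i), Theorem 1 identifies $\theta$. In case (ii), the characteristic function of $U$ is real, and it is positive near zero. So near zero the characteristic functions of $Y$ and $h+V$ have the same argument. The Taylor coefficients of this argument determine all odd cumulants of $h+V$, and the claim in the preceding proof identifies $\theta$.

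In both cases $E(e^{i\tau U})=E(e^{i\tau Y})/M_\theta(i\tau)$ away from the zeros of the denominator. Those zeros are isolated, so continuity determines the remaining values. ∎

PROOF of Theorem 2: We first show how to turn a second solution of (1) into a second model for the same $Y$.

*Constructing a second model.* Let $Y$ be generated by $\theta$ and $U$, and let $M_Y$ be its moment series. Suppose that $\theta'\in\Theta_K$ has the same odd cumulants as $\theta$ through order $S$. Then $M_Y/M_{\theta'}$ is even through order $S$.

Let $T_{jd}$ be the $d$th derivative at zero of $p_j'e^{c_j't}M_Y/M_{\theta'}$. Note that $\sum_jT_{jd}=E(Y^d)$. Suppose we find functions $\pi_j\ge0$ that sum to one and satisfy

$$E[\pi_j(Y)Y^d]=T_{jd},\qquad 0\le j\le K,\quad 0\le d\le S. \tag{A11}$$

Draw a type $D$ with $\Pr(D=j\mid Y)=\pi_j(Y)$, and put $U'=Y-c_D'$. Then $\Pr(D=j)=p_j'$, and the moment series of $U'$ given $D=j$ equals $M_Y/M_{\theta'}$ through order $S$, for every $j$. So $Y=c_D'+U'$ satisfies Assumption A1 with parameter $\theta'$.

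To solve (A11), start from functions $\pi_j^0\geq0$ that sum to one and are bounded away from zero on $[0,1]$. Put

$$\pi_j(y)=\pi_j^0(y)+I(0\le y\le1)P_j(y),$$

where $P_j$ is a polynomial of degree at most $S$. Then (A11) is a linear system for the coefficients of $P_j$. Its matrix has entries $E[I(0\le Y\le1)Y^{d+e}]$ and is positive definite. Its right sides $T_{jd}-E[\pi_j^0(Y)Y^d]$ sum to zero over $j$, so $\sum_jP_j=0$. If these right sides are small enough, then every $\pi_j$ is nonnegative, as required.

*Part (a).* Since $\Delta_K(\theta)\ne0$, the Jacobian in Theorem 1 is nonsingular. So there is a curve of points $\theta'$ through $\theta$ along which $\kappa_1,\kappa_3,\dots,\kappa_{4K-1}$ are constant. Let $\pi_j^0(y)$ be the true probability of type $j$ given $Y=y$, which is continuous and positive. The right sides of the linear system tend to zero as $\theta'\to\theta$. Hence $\theta$ is not identified.

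*Part (b).* Here all series are real and are truncated after $t^{4K+1}$. For constants $\nu>0$ and $0<\delta<1$, put $\eta=3\nu/\delta^3$. Let $\theta^*(\varepsilon)$ assign probability $\varepsilon$ to each of the points $1,\dots,K-1$, and probabilities $[1-(K-1)\varepsilon\pm\varepsilon\eta]/2$ to the points $\pm\delta$. For small $\varepsilon>0$ this is a distribution with $K+1$ support points. By (A1),

$$\Phi(\theta^*(\varepsilon))=\varepsilon H^*+O(\varepsilon^2),\qquad H^*=\eta\tanh\delta t+\sum_{m=1}^{K-1}\frac{\sinh mt}{\cosh\delta t}.$$

We show that $\nu$ and $\delta$ can be chosen so that $H^*=H_z$ for a real regular $z$ with all $w_m>0$. Up to a multiple of $t$,

$$H^*=-\nu t^3+\sum_{m<K}\sinh mt+\delta^2\Big[\tfrac25\nu t^5-\tfrac12t^2\sum_{m<K}\sinh mt\Big]+O(\delta^4). \tag{A12}$$

Consider the $2K$ equations

$$\sum_{m=1}^K\omega_mx_m^j=H^{*(2j+3)}(0),\qquad j=0,\dots,2K-1 .$$

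In the limit $\delta=0$, they are solved by $(\omega_m,x_m)=(m^3,m^2)$ for $m<K$ and $(\omega_K,x_K)=(-6\nu,0)$. The Jacobian there is a confluent Vandermonde matrix with rescaled columns, so it is nonsingular. For small $\delta$ there is thus a real solution within $O(\delta^2)$ of this one.

To find the sign of $x_K$, let $f(x)=\prod_{m<K}(x-m^2)^2$ and $Q(x)=x^5f(x^2)$, which has degree $4K+1$. The equations give

$$\langle Q,H^*\rangle=\sum_m\omega_mx_mf(x_m)=-6\nu f(0)x_K+O(\delta^4).$$

Expansion (A12) gives instead

$$\langle Q,H^*\rangle=\delta^2\Big[48\nu f(0)-\tfrac12\sum_{m<K}Q''(m)\Big]+O(\delta^4).$$

We have $f(0)>0$ and $Q''(m)>0$, and the sum is not empty because $K\ge2$. Choose $\nu$ small enough that the bracket is negative, and then choose $\delta$ small. Now all $x_m$ are positive and distinct, and all $\omega_m$ are nonzero. Put $\beta_m=\operatorname{sign}(\omega_m)\sqrt{x_m}$ and $w_m=\omega_m/\beta_m^3>0$, and choose $a$ to match the coefficient of $t$. Then $H^*=H_z$.

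The truncated map $z\mapsto H_z$ has a nonsingular Jacobian at this $z$. By (A3) and the implicit function theorem, there are real $z(\varepsilon)\to z$ such that $\theta_+(\varepsilon,z(\varepsilon))$ and $\theta^*(\varepsilon)$ have the same odd cumulants through order $4K+1$.

Fix a small $\varepsilon>0$. Both points are then distributions with $K+1$ support points. They differ, because the first has a probability near one and the second has two probabilities near one half. The Jacobian of these cumulants is nonsingular at the first point. So every $\theta$ in a small closed ball around $\theta^*(\varepsilon)$ has a partner $\theta'\in\Theta_K$, different from $\theta$ and continuous in $\theta$, with the same odd cumulants through order $4K+2$.

Finally, multiply all support points of $\theta$ and $\theta'$ by $\tau>0$. This preserves equality of the cumulants. Take $\pi_j^0=p_j'$. As $\tau\to0$, the matrix of the linear system for the $P_j$ tends to a positive definite limit, and the right sides tend to zero, uniformly over the ball. For small $\tau$, no point of the rescaled ball is identified.

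*Part (c).* Let $L=b_1-b_0>0$ and $q=p_0p_1$. Then

$$\kappa_3=L^3q(p_0-p_1),\qquad\kappa_5=L^5q(p_0-p_1)(1-12q).$$

Asymmetry gives $\kappa_3\ne0$, which excludes symmetric and degenerate competitors. With $y=1/q>4$,

$$\kappa_5^3/\kappa_3^5=(y-12)^3/(y-4).$$

The derivative of the right side is $2y(y-12)^2/(y-4)^2$, so it is strictly increasing on $y>4$. Hence $q$ is identified. The sign of $\kappa_3$ then determines $p_0$, its magnitude determines $L$, and $h=E(Y)$. ∎

REMARK: The pairs $\theta,\theta'$ in parts (a) and (b) also give counterexamples with fully independent errors. Let $Z$ and $Z'$ have distributions $\theta$ and $\theta'$. Let $Z''=\sum_{m=1}^Sm(N_m-N_m')$, where the $N_m$ and $N'_m$ are Poisson and all these variables are independent. For odd $d$,

$$\kappa_d(Z'')=\sum_mm^d\,(EN_m-EN_m').$$

By a Vandermonde argument, the Poisson means can be chosen so that $\kappa_d(Z'')=-\kappa_d(\theta)$ for all odd $d\le S$. Then $U=Z'+Z''$ and $U'=Z+Z''$ have zero odd moments through order $S$, and $Z+U=Z'+U'$.

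PROOF of Theorem 3: The expectation $E\psi_d(Y,\theta)$ is the $d$th derivative at zero of $M_Y(t)M_\theta(-t)$. By (1), the odd part of this product agrees through order $N$ with

$$e^{C_\theta(t)}\sinh\big(\Phi(\theta_0)-\Phi(\theta)\big),$$

where $C_\theta$ is an even series with zero constant term. So $E\psi(Y,\theta)=0$ if and only if $\Phi(\theta)=\Phi(\theta_0)$. By Theorem 1, this holds in $\Theta_K$ only at $\theta_0$.

The derivative of the displayed series at $\theta_0$ is $-e^{C_{\theta_0}}d\Phi_{\theta_0}$, which is injective by Theorem 1. So $J$ has full column rank.

The functions $\psi_d(\cdot,\theta_0)$ are polynomials of distinct degrees, each at most $S$. No nontrivial combination of them can vanish on the support of $Y$, so $\Omega$ is nonsingular.

On the compact parameter set, $\psi$ and its derivatives are bounded by a multiple of $1+|Y|^S$, which is square integrable. The conclusions now follow from Newey and McFadden (1994, Theorems 2.6 and 3.4) and Hansen (1982), with $2K+2$ moments and $2K+1$ parameters. ∎

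PROOF of Corollary 2: Conditional on $X=x$, Assumption A1 holds with $S=4K+3$, $h=E(Y\mid X=x)$ and $V=g(x,D^*)-h$. Theorem 1 gives the first statement. Under the additional conditions, $\Delta_K(\theta(x))$ is real analytic and not identically zero on a connected open set, so its zeros have measure zero. ∎
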